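# A short proof of the goodness-of-fit limit theorem for exponential families

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the divergence statistic used to test whether observations on a finite alphabet fit an exponential family. Its weak limit is chi-square when the true distribution belongs to the family, and Gaussian otherwise. We derive both limits by replacing the empirical distribution with an explicit distribution that has the same moments. The argument needs neither consistency of the maximum-likelihood estimate nor any regularity of the projection onto the family. For the Gaussian limit the replacement is a translation, and the only estimates needed are the tangent bounds for the logarithm. We also obtain a finite-sample bound on the remainder, and recover the known expansions for data with outliers.**

## I. Introduction

Let $Z_1,Z_2,\ldots$ be independent observations with a common distribution $\mu$ on an alphabet $\mathsf Z$ of $N$ letters, and let
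$$\Gamma^n(z):=\frac1n\sum_{i=1}^n\mathbb I\{Z_i=z\},\qquad z\in\mathsf Z,$$
be the type of the first $n$ of them. To judge whether a $d$-dimensional exponential family $\{\pi_\theta\}$ explains the data, one computes the maximum-likelihood (ML) estimate $\hat\theta_n$ and compares the divergence $D(\Gamma^n\|\pi_{\hat\theta_n})$ with a threshold.

When $\mu$ lies in the family, this statistic has a classical chi-square limit [1], [2], which is used to set the threshold. Unnikrishnan [3, Thm. III.2] complements this with a Gaussian limit for every fully supported $\mu$ outside the family, and uses it to study the effect of outliers. The difficulty in both cases is that the fitted distribution moves with the data. The proof in [3] follows this motion using the implicit function theorem and a Taylor expansion of the log-partition function, and then calls on a limit theorem from [4].

In this paper we prove both limits without following the fitted distribution. The likelihood gained by fitting depends on the data only through their moments. We may therefore estimate this gain at any distribution with the same moments as $\Gamma^n$, and we choose one for which the estimate is immediate. From probability we use only the central limit theorem, Markov's inequality, Slutsky's theorem and the continuous mapping theorem.

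Gaussian limits of this kind also belong to the general theories of misspecified likelihood ratios [5] and of optimal values of stochastic programs [6]. The directional derivatives of the divergence from an exponential family were found by Matúš [7]. Our two lemmas are known, and we prove them for completeness. The first uses the Poisson likelihood familiar from log-linear models [8]. The second is a form of the Pythagorean identity [2, Sec. 3]. Rauh [9] uses such comparisons between distributions with equal moments to study maximizers of the divergence, and Dymetman [10] develops the basic theory of exponential families from the underlying difference identity. Our treatment of the chi-square case streamlines the projection approach of [2, Sec. 4]. The step that we have not seen elsewhere is the translation that settles the Gaussian case, which is the main result of [3].

Section II fixes the model, Section III contains the statements and a comparison with earlier proofs, and Section IV concludes. We write $\mathcal P(\mathsf Z)$ for the set of probability measures on $\mathsf Z$. Measures and functions on $\mathsf Z$ are regarded as vectors in $\mathbb R^N$, with Euclidean norm $|\cdot|$ and pairing $\langle\nu,f\rangle:=\sum_z\nu(z)f(z)$. Products and ratios of vectors are taken pointwise. Logarithms are natural, and $D(\nu\|q):=\langle\nu,\log(\nu/q)\rangle$ with $0\log0=0$.

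## II. Problem Setup

Fix $\pi\in\mathcal P(\mathsf Z)$ with full support, and functions $\psi=(\psi_1,\ldots,\psi_d)^T$ on $\mathsf Z$ such that
$$V:=\operatorname{span}\{1,\psi_1,\ldots,\psi_d\}$$
has dimension $d+1$. The model is
$$\mathcal E_\pi:=\{\pi_\theta:\theta\in\mathbb R^d\},\qquad \pi_\theta:=\frac{\pi\exp(\theta^T\psi)}{\langle\pi,\exp(\theta^T\psi)\rangle}.\tag{1}$$
Equivalently, $\mathcal E_\pi$ consists of the probability measures of the form $\pi e^f$ with $f\in V$. In particular, $\log(p/q)\in V$ for all $p,q\in\mathcal E_\pi$. We say that two vectors $\nu$ and $\rho$ have *the same moments* if $\langle\nu,f\rangle=\langle\rho,f\rangle$ for all $f\in V$. This includes equality of their total masses.

The divergence from the model is
$$F(\nu):=\inf_{q\in\mathcal E_\pi}D(\nu\|q),\qquad\nu\in\mathcal P(\mathsf Z).\tag{2}$$
The log-likelihood of $q$ is $n\langle\Gamma^n,\log q\rangle$, so $D(\Gamma^n\|\pi_{\hat\theta_n})=F(\Gamma^n)$ whenever the ML estimate exists.

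For $\nu,q\in\mathcal P(\mathsf Z)$ with $q$ fully supported, the bounds $1-1/x\le\log x\le x-1$ give
$$0\le D(\nu\|q)\le\sum_z\frac{(\nu(z)-q(z))^2}{q(z)},\tag{3}$$
with equality on the left only if $\nu=q$.

## III. Asymptotic analysis

We first check that the best approximation to $\mu$ in the model exists.

**Lemma III.1.** *If $\mu\in\mathcal P(\mathsf Z)$ has full support, then some $p=\pi_{\theta^*}\in\mathcal E_\pi$ has the same moments as $\mu$. This $p$ is the unique minimizer of $D(\mu\|\cdot)$ over $\mathcal E_\pi$.*

*Proof:* Each summand of
$$\Phi(f):=\sum_z\big[\pi(z)e^{f(z)}-\mu(z)f(z)\big]$$
is bounded below and tends to $+\infty$ as $|f(z)|\to\infty$. Hence $\Phi$ attains its minimum over $V$ at some $f$. Put $p:=\pi e^f$. For each $g\in V$, the derivative of $\Phi(f+tg)$ at $t=0$ is $\langle p-\mu,g\rangle$, and it must vanish. So $p$ has the same moments as $\mu$. In particular it has mass one and lies in $\mathcal E_\pi$. Finally, for $q\in\mathcal E_\pi$,
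$$D(\mu\|q)-D(\mu\|p)=\langle\mu,\log(p/q)\rangle=D(p\|q),$$
which is positive unless $q=p$. ■

The lemma also shows that $\hat\theta_n$ exists whenever $\Gamma^n$ has full support. For fully supported $\mu$, this fails with probability at most $\sum_z(1-\mu(z))^n\to0$. The value assigned to the statistic on that event does not affect its weak limits, so we may work with $F(\Gamma^n)$ throughout.

The next lemma lets us exchange one distribution for another.

**Lemma III.2.** *If $\nu,\rho\in\mathcal P(\mathsf Z)$ have the same moments and $p\in\mathcal E_\pi$, then*
$$F(\nu)=D(\nu\|p)-D(\rho\|p)+F(\rho).\tag{4}$$

*Proof:* For every $q\in\mathcal E_\pi$,
$$D(\nu\|q)-D(\nu\|p)=\langle\nu,\log(p/q)\rangle=\langle\rho,\log(p/q)\rangle=D(\rho\|q)-D(\rho\|p).$$
Take the infimum over $q$. ■

We can now state the theorem, which is [3, Thm. III.2]. Both parts are proved in the appendix.

**Theorem III.3.** *Let the observations be i.i.d. with a fully supported distribution $\mu$, and let $\theta^*$ be given by Lemma III.1.*

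(i) *If $\mu\in\mathcal E_\pi$, then*
$$2nD(\Gamma^n\|\pi_{\hat\theta_n})\xrightarrow[n\to\infty]{d.}\chi^2_{N-d-1},\tag{5}$$
*where $\chi^2_0$ is read as the point mass at zero.*

(ii) *If $\mu\notin\mathcal E_\pi$, then*
$$\sqrt n\,\big(D(\Gamma^n\|\pi_{\hat\theta_n})-D(\mu\|\pi_{\theta^*})\big)\xrightarrow[n\to\infty]{d.}\mathcal N(0,\sigma_\mu^2),\tag{6}$$
*where $\sigma_\mu^2:=\mathsf{Var}_\mu\big[\log\frac{\mu(Z)}{\pi_{\theta^*}(Z)}\big]$.* □

Each part is one application of (4), with $\nu=\Gamma^n$ and $p=\pi_{\theta^*}$. For part (ii) we take
$$\rho=p+(\Gamma^n-\mu),$$
which carries the sampling error from $\mu$ over to $p$. The last two terms of (4) are then quadratically small by (3). For part (i) we take the vector with the moments of $\Gamma^n$ that is closest to $p$ in the chi-square distance.

*Remark:* The proof of part (ii) gives an explicit finite-sample bound. Put
$$L:=\log\frac{\mu}{\pi_{\theta^*}},\qquad m:=\min_z\min\{\mu(z),\pi_{\theta^*}(z)\}>0.\tag{7}$$
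Then for all $n\ge1$ and $0<t\le m$,
$$\mathsf P\Big\{\Big|F(\Gamma^n)-\frac1n\sum_{i=1}^nL(Z_i)\Big|>t\Big\}\le\frac1{nmt}.\tag{8}$$

### A. Sensitivity to outliers

In [3], outliers are modeled by the contaminated distribution
$$\mu=(1-\epsilon)\pi_\theta+\epsilon\xi=\pi_\theta+\epsilon h,\qquad \xi\in\mathcal P(\mathsf Z),\quad h:=\xi-\pi_\theta.\tag{9}$$
The centering and the variance in (6) are expanded for small $\epsilon$ in [3, Prop. III.3(i)] by a separate calculation. Here these expansions are by-products of the proof of (5), as we show in the appendix. Let $\Psi$ be the $d\times N$ matrix with rows $\psi_1,\ldots,\psi_d$, and set
$$H_\theta:=\mathrm{Cov}_{\pi_\theta}\psi(Z),\qquad G_\theta:=\mathrm{diag}(1/\pi_\theta)-\Psi^TH_\theta^{-1}\Psi.$$

**Proposition III.4.** *Fix $\theta$ and let $\mu$ be as in (9). As $\epsilon\to0$, uniformly in $\xi$,*
$$D(\mu\|\pi_{\theta^*})=\tfrac12\epsilon^2h^TG_\theta h+\mathrm O(\epsilon^3),\tag{10}$$
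$$\sigma_\mu^2=\epsilon^2h^TG_\theta h+\mathrm O(\epsilon^3).\tag{11}$$
□

### B. Comparison with earlier proofs

The heart of (6) is that the gain from fitting, $D(\Gamma^n\|\pi_{\theta^*})-F(\Gamma^n)$, is negligible on the scale $n^{-1/2}$. There are two established ways to show this.

*1) Expanding the estimate:* In [3], and in general likelihood theory such as [5], one shows that $\hat\theta_n$ converges to $\theta^*$ at rate $n^{-1/2}$ and expands the likelihood to second order. This requires an invertible Hessian, an implicit function or consistency argument, and control of the Hessian at random intermediate points.

*2) Differentiating the optimal value:* One can instead apply the delta method to $F$, in the spirit of [6]. This is brief once $F$ is known to be differentiable. But differentiability of $F$, with the expected gradient, is exactly the statement that the gain at $\nu$ is $o(|\nu-\mu|)$. It has to be supplied by continuity of the minimizer, by an envelope theorem, or by the regularity theory of convex conjugates (see [7]).

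In the present proof, this step is the single inequality
$$0\le D(\nu\|p)-F(\nu)\le D(p+\nu-\mu\,\|\,p),\qquad p=\pi_{\theta^*},$$
which is read off from (4) whenever $p+\nu-\mu\ge0$. It uses no information about the minimizer at $\nu$, not even its existence. It also gives a quadratic bound with an explicit constant. The same identity (4) handles the chi-square case, where the degrees of freedom appear as the codimension of $V$ and no matrix has to be inverted.

## IV. Conclusion and future work

Both limit laws of the goodness-of-fit statistic follow from exchanging the type for a distribution with the same moments. Outside the model, the exchange shows that the statistic is an i.i.d. average up to an explicit quadratic error. Inside the model, it reduces the statistic to the squared length of an orthogonal projection.

The translation must stay in the simplex, and we ensure this using the finiteness of the alphabet and the full support of $\pi_{\theta^*}$. It would be interesting to find an equally simple substitute for infinite alphabets, or for curved families.

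## Appendix

### A. Proof of Theorem III.3

*Proof of part (ii):* Let $p:=\pi_{\theta^*}$, and let $L$ and $m$ be as in (7). Take $\nu\in\mathcal P(\mathsf Z)$ with $|\nu-\mu|\le m$, and put
$$\rho:=p+\nu-\mu.$$
Then $\rho\ge0$. Since $p$ and $\mu$ have the same moments, so do $\rho$ and $\nu$, and in particular $\rho\in\mathcal P(\mathsf Z)$. Substituting $D(\nu\|p)=\langle\nu,L\rangle+D(\nu\|\mu)$ in (4) gives
$$F(\nu)-\langle\nu,L\rangle=D(\nu\|\mu)-\big[D(\rho\|p)-F(\rho)\big].$$
We have $0\le F(\rho)\le D(\rho\|p)$ and $\rho-p=\nu-\mu$. So by (3), both $D(\nu\|\mu)$ and the bracket lie in $[0,|\nu-\mu|^2/m]$. Therefore
$$|F(\nu)-\langle\nu,L\rangle|\le\frac{|\nu-\mu|^2}{m}\qquad\text{whenever }|\nu-\mu|\le m.\tag{12}$$

For $0<t\le m$, it follows that the event in (8) is contained in $\{|\Gamma^n-\mu|^2>mt\}$. Since
$$\mathsf E|\Gamma^n-\mu|^2=\frac1n\sum_z\mu(z)(1-\mu(z))\le\frac1n,$$
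Markov's inequality gives (8). Taking $t=\eta/\sqrt n$ for any fixed $\eta>0$ shows that $\sqrt n\,(F(\Gamma^n)-\frac1n\sum_iL(Z_i))\to0$ in probability. The $L(Z_i)$ are i.i.d. with mean $D(\mu\|p)$ and variance $\sigma_\mu^2$, so (6) follows from the central limit theorem and Slutsky's theorem. ■

*Proof of part (i):* Let $p\in\mathcal E_\pi$. Give $\mathbb R^N$ the inner product $(f,g):=\langle p,fg\rangle$, with norm $\|\cdot\|$. For $\nu\in\mathcal P(\mathsf Z)$ write
$$\nu=p(1+u),\qquad u=v+w,\qquad v\in V,\quad w\in V^\perp.$$
We claim that, as $\|u\|\to0$,
$$F(\nu)=\tfrac12\|w\|^2+\mathrm O(\|u\|^3),\tag{13}$$
where the implied constants, here and below, depend only on $p$.

Since $\|v\|\le\|u\|$, all entries of $u$ and $v$ are $\mathrm O(\|u\|)$. Thus $\rho:=p(1+v)$ is positive for small $\|u\|$. It has the same moments as $\nu$, because $\langle\nu-\rho,f\rangle=(w,f)=0$ for $f\in V$. In particular $\rho\in\mathcal P(\mathsf Z)$ and $\langle p,u\rangle=\langle p,v\rangle=0$. The scalar expansion $(1+x)\log(1+x)=x+\frac12x^2+\mathrm O(|x|^3)$ now gives
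$$D(\nu\|p)-D(\rho\|p)=\tfrac12\|u\|^2-\tfrac12\|v\|^2+\mathrm O(\|u\|^3)=\tfrac12\|w\|^2+\mathrm O(\|u\|^3).$$
Next, $e^v=1+v+\mathrm O(\|u\|^2)$ and hence $\langle p,e^v\rangle=1+\mathrm O(\|u\|^2)$. So the member $q:=pe^v/\langle p,e^v\rangle$ of $\mathcal E_\pi$ satisfies $q=\rho+\mathrm O(\|u\|^2)$, and $q\ge p/2$ for small $\|u\|$. By (3),
$$0\le F(\rho)\le D(\rho\|q)=\mathrm O(\|u\|^4).$$
Inserting the last two displays in (4) proves (13).

Now take $p=\mu$ and $\nu=\Gamma^n$, and write $u_n,w_n$ for $u,w$. We have $\mathsf E\|u_n\|^2=(N-1)/n$, so $n\|u_n\|^3\to0$ in probability by Markov's inequality. By (13), $2nF(\Gamma^n)-n\|w_n\|^2\to0$ in probability.

Let $e_1,\ldots,e_k$ be an orthonormal basis of $V^\perp$, where $k=N-d-1$. Since $1\in V$, we have $\langle p,e_j\rangle=0$. Thus the i.i.d. vectors $(e_1(Z_i),\ldots,e_k(Z_i))$ have mean zero and identity covariance. Moreover $(w_n,e_j)=(u_n,e_j)=\langle\Gamma^n,e_j\rangle$. By the central limit theorem and the continuous mapping theorem,
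$$n\|w_n\|^2=\sum_{j=1}^k\Big(\frac1{\sqrt n}\sum_{i=1}^ne_j(Z_i)\Big)^2\xrightarrow[n\to\infty]{d.}\chi^2_k.$$
Slutsky's theorem gives (5). ■

### B. Proof of Proposition III.4

*Proof:* For $\epsilon\le\frac12$ we have $\mu\ge\pi_\theta/2$, so $\theta^*$ exists and $D(\mu\|\pi_{\theta^*})=F(\mu)$. Apply (13) with $p=\pi_\theta$ and $\nu=\mu$. Then $u=\epsilon h/\pi_\theta$ and $\|u\|^2=\epsilon^2h^T\mathrm{diag}(1/\pi_\theta)h$, which is $\mathrm O(\epsilon^2)$ uniformly in $\xi$.

Since $u$ is orthogonal to the constants, $v$ is its projection onto the span of the centered functions $\psi_i-\langle\pi_\theta,\psi_i\rangle$. These are linearly independent with Gram matrix $H_\theta$, and their inner products with $u$ form the vector $\epsilon\Psi h$. Hence $\|v\|^2=\epsilon^2h^T\Psi^TH_\theta^{-1}\Psi h$ and $\|w\|^2=\epsilon^2h^TG_\theta h$. This proves (10).

Pinsker's inequality states that $\sum_z|\mu(z)-q(z)|\le\sqrt{2D(\mu\|q)}$ for probability measures $\mu$ and $q$ (see [2]). Together with (10) it gives $\mu-\pi_{\theta^*}=\mathrm O(\epsilon)$, and therefore $L=\mathrm O(\epsilon)$. Expanding the exponential in the identity $\langle\mu,e^{-L}\rangle=1$ yields $\langle\mu,L^2\rangle=2\langle\mu,L\rangle+\mathrm O(\epsilon^3)$. Since $\langle\mu,L\rangle=D(\mu\|\pi_{\theta^*})=\mathrm O(\epsilon^2)$,
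$$\sigma_\mu^2=\langle\mu,L^2\rangle-\langle\mu,L\rangle^2=2D(\mu\|\pi_{\theta^*})+\mathrm O(\epsilon^3),$$
and (11) follows from (10). ■

## References

[1] S. S. Wilks, "The large-sample distribution of the likelihood ratio for testing composite hypotheses," *Ann. Math. Statist.*, vol. 9, pp. 60–62, 1938.

[2] I. Csiszár and P. C. Shields, "Information theory and statistics: A tutorial," *Foundations and Trends in Communications and Information Theory*, vol. 1, no. 4, 2004.

[3] J. Unnikrishnan, "Model-fitting in the presence of outliers," in *Proc. IEEE Int. Symp. Information Theory*, 2011.

[4] J. Unnikrishnan, D. Huang, S. Meyn, A. Surana, and V. Veeravalli, "Universal and composite hypothesis testing via mismatched divergence," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, pp. 1587–1603, 2011.

[5] Q. H. Vuong, "Likelihood ratio tests for model selection and non-nested hypotheses," *Econometrica*, vol. 57, no. 2, pp. 307–333, 1989.

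[6] A. Shapiro, "Asymptotic analysis of stochastic programs," *Ann. Oper. Res.*, vol. 30, pp. 169–186, 1991.

[7] F. Matúš, "Optimality conditions for maximizers of the information divergence from an exponential family," *Kybernetika*, vol. 43, no. 5, pp. 731–746, 2007.

[8] S. J. Haberman, *The Analysis of Frequency Data*. Chicago: University of Chicago Press, 1974.

[9] J. Rauh, "Finding the maximizers of the information divergence from an exponential family," arXiv:0912.4660, 2009.

[10] M. Dymetman, "Exponential families from a single KL identity," arXiv:2604.28036, 2026.
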